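# On the size of control systems of geodesic vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study vector spaces of geodesic vector fields that satisfy the Lie algebra rank condition on a connected manifold of dimension $n\ge 2$ with an affine connection. If the ad-condition holds at some point, we prove that the dimension of such a space is at most the Fibonacci number $F_{n+2}$. This bound is attained in Euclidean space for every $n$. Without the ad-condition the dimension is at most exponential in $n$, and its largest value for $n=5$ is $14$. If one of the fields has an attractor, the space is locally, up to a time change, that of the gradients of height functions on $S^n$.

**MSC 2020.** 93B05, 93B27, 53B05, 53C22, 58A30.

## 1 Introduction

A control affine system is given by a drift $X_0$ and control vector fields $X_1,\dots,X_m$, and its trajectories are built from those of the fields $X_0+\sum u_iX_i$. Its control sets (see Colonius and Kliemann [7]) are usually hard to find, and the task is much easier when these trajectories are geodesics. Rodrigues, San Martin and Santana [16] use this on $S^3$, where the symmetric part of $\mathfrak{so}(1,4)$ acts by the gradients of the height functions,
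$$X_q(x)=q-\langle q,x\rangle x=\tfrac12(q-x\bar qx),\qquad q\in\mathbb H .$$
They obtain invariant control sets as convex hulls of attractors, and they state a theorem for families of geodesic vector fields on any manifold.

A sum of geodesic vector fields is seldom geodesic, yet the fields $X_q$ form a vector space. This leads to our question. *How many independent fields can a control affine system have if every constant control gives a geodesic vector field, and which of these systems have attractors?*

Some special situations are known. Cartan and Schouten [6] studied orthonormal frames whose constant combinations are geodesic. It is classical that concircular vector fields form a space of dimension at most $n+1$, with equality only in the projectively flat case (see e.g. [14]). On Riemannian surfaces our question is essentially one about fractional-linear integrals and relative Killing vectors, treated by Agafonov and Alves [1] and Kruglikov [12]. These results and the example of [16] suggest the answer $n+1$. We know of no earlier treatment of systems that generate the tangent space only through brackets, and for them the answer is very different.

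Our main result is the exact answer under the Lie algebra rank condition (LARC) and the ad-condition of Jurdjevic and Quinn [11] at one point. The fields then span a distribution of constant rank $r\geq 2$, and the largest possible number of independent fields is
$$F_{n+2}\quad\text{if } r=2,\qquad\qquad r+\Big\lfloor \frac{n-1}{r-1}\Big\rfloor\quad\text{if } r\ge3$$
(Theorems 3.4 and 4.1). In particular, $\mathbb R^n$ carries exponentially many independent polynomial vector fields all of whose linear combinations move along straight lines. On the round $S^3$ the maximum is five, one more than in [16].

Under the LARC alone, a field of the system is determined by its jet of order $\lfloor n/2\rfloor$ at any point, and this order is optimal. The largest dimensions for $n=2,3,4,5$ are $3,5,8,14$. The last one comes from $G_2$ and exceeds $F_7=13$, so the ad-condition cannot be dropped. For $n\ge6$ we give only exponential upper and lower bounds in this generality. Finally, under the LARC a single attractor forces the system to be locally the spherical one, up to a time change.

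Our approach is to reduce the geodesic condition to a linear system of first order equations and to study the lowest order terms of its solutions, as is done for projective fundamental forms (see Fu and Hwang [10]). We count these terms with the symmetric polynomial model of Feigin and Stoyanovsky [9]. Doubrov and Zelenko [8] have already obtained Fibonacci numbers from rational normal curves, for the symmetry algebras of certain rank three distributions. The jet estimate adapts the idea of following multiplicities along chains of curves, used by Nadel [15] for Fano varieties.

The paper is organized as follows. Section 2 contains the definitions. In Section 3 we prove the upper bounds, and in Section 4 we construct extremal systems. Section 5 deals with attractors and invariant control sets.

## 2 Background

Throughout, $M$ is a connected manifold of dimension $n\ge2$ with an affine connection $\nabla$, and all fields are smooth. We write $\exp(X)$ for the time one local flow of $X$, and $\partial_v$ for the derivative along a constant vector $v$. The Fibonacci numbers start with $F_1=F_2=1$.

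**Definition 2.1.** A vector field $X$ is *geodesic* if $\nabla_XX\wedge X=0$. A *geodesic space* is a real vector space $V$ of geodesic vector fields. We put $V(p)=\{X(p)\mid X\in V\}$.

Suppose that $X_0+\sum u_iX_i$ is geodesic for all $u$ in a control range with nonempty interior. Then $X_0,\dots,X_m$ span a geodesic space, because $\nabla_XX\wedge X$ is a homogeneous cubic in $X$. Some rank condition is needed to bound $\dim V$, as the fields $f(y)\partial_t$ on the $(t,y)$-plane show.

**Definition 2.2.** The space $V$ satisfies the *LARC* if the Lie algebra it generates spans $T_pM$ at every point $p$. It satisfies the *ad-condition* at $p$ if, for some $Y\in V$,
$$\operatorname{span}\{({\rm ad}_Y^kZ)(p)\mid Z\in V,\ k\ge0\}=T_pM .$$

The ad-condition is the usual rank test for controllability of the linearization along the trajectory of $Y$. It survives small changes of $Y$, so we may assume $Y(p)\neq0$. By the Chow–Rashevskii theorem (see [2]), the LARC implies that any two points are joined by a concatenation of trajectories of fields of $V$.

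Multiplying all of $V$ by one positive function preserves the geodesic property and both conditions. Hence the fields of a finite dimensional $V$ can always be made complete.

**Definition 2.3.** A zero $a$ of $X$ is an *attractor* if all trajectories of $X$ starting in some nonempty open set converge to $a$.

For a family $\Gamma$ of complete fields, let $\mathcal O^+(x)$ be the set of points reached from $x$ by concatenating forward trajectories. An *invariant control set* is a nonempty set $C$ which is maximal with the following two properties:

- (i) every $x\in C$ starts a trajectory that remains in $C$;
- (ii) ${\rm cl}\,\mathcal O^+(x)={\rm cl}\,C$ for every $x\in C$.

## 3 General theorems

### 3.1 Local structure

**Lemma 3.1.** *Let $V$ be a geodesic space satisfying the LARC.*

*(i) The number $r=\dim V(p)$ does not depend on $p$, and $r\ge2$. We call it the rank of $V$.*

*(ii) Let $Y_1,\dots,Y_r\in V$ be pointwise independent on an open set $U$, and write $X\in V$ as $\sum x^iY_i$ on $U$. Then there is a function $\rho$ such that*
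$$Y_jx^i=\delta_{ij}\,\rho,\qquad 1\le i,j\le r. \tag{1}$$

**Proof:** For $X,Y\in V$, the coefficient of $s$ in the geodesic condition for $Y+sX$ gives
$$(\nabla_XY+\nabla_YX)\wedge Y+\nabla_YY\wedge X=0. \tag{2}$$

(i) Along a nonconstant trajectory $\gamma$ of $Y$ we have $\nabla_YY=cY$ for a function $c$. So (2) says that $\nabla_YX\equiv cX-\nabla_XY$ modulo $Y$. The line $\mathbb RY$ is parallel along $\gamma$ and invariant under $v\mapsto\nabla_vY$. Thus we have a linear homogeneous ordinary differential equation for the class of $X$ in $TM/\mathbb RY$ along $\gamma$.

It follows that the subspace $\{X\in V\mid X(\gamma(t))\in\mathbb RY(\gamma(t))\}$ does not depend on $t$. Its codimension is $\dim V(\gamma(t))-1$, so $r$ is constant by the Chow–Rashevskii theorem. Distributions of rank at most one are involutive, so $r\ge2$.

(ii) Fix $p\in U$. The field $W=X-\sum x^i(p)Y_i$ belongs to $V$ and vanishes at $p$. By (2), $\nabla_YW\wedge Y=0$ at $p$ for every $Y\in V$. At $p$ we also have $\nabla_YW=\sum(Yx^i)Y_i$. Hence every nonzero vector is an eigenvector of the matrix $(Y_jx^i)(p)$, which is therefore scalar. □

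We call such $Y_1,\dots,Y_r$ a *local frame* and write $Y_c=\sum c^iY_i$ for $c\in\mathbb R^r$. Given $X\in V$, let $Z_k$ be the closed set of points where all derivatives of $X$ of order less than $k$ vanish. Thus $Z_1$ is the zero set of $X$.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $k\geq1$. A trajectory of $Y_c$ in $U$ that meets $Z_{k+1}$ is contained in $Z_k$. Moreover, if $X$ vanishes to infinite order at one point, then $X=0$.*

**Proof:** After a constant change of frame we may assume $Y_c=Y_1$. Let $\phi_t$ be its flow, and let $\gamma$ be the trajectory through $p\in Z_{k+1}$.

For $i\ge2$ the function $x^i$ is a first integral of $Y_1$, so it vanishes to order at least $k+1$ along $\gamma$. Then $\rho=Y_2x^2$ vanishes to order at least $k$ along $\gamma$. So does $x^1$, because near $p$
$$x^1\circ\phi_t=x^1+\int_0^t\rho\circ\phi_s\,ds .$$
This proves the first assertion.

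Any $Y\in V$ with $Y(p)\neq0$ belongs to a local frame at $p$. Hence the closed set $\bigcap_kZ_k$ is invariant under all fields of $V$, and it is either empty or all of $M$. □

### 3.2 The Fibonacci bound

For a smooth curve $B$ in $\mathbb R^n$, defined on an interval around $0$, let $\mathcal H_d(B)$ be the space of homogeneous polynomials $H$ of degree $d$ on $\mathbb R^n$ such that $\partial_{B(t)}^2H=0$ for all $t$. Let $\beta(t)=(1,t,\dots,t^{n-1})$. We take $\binom{n+1-d}{d}$ to be zero when $2d>n+1$, and we recall that
$$\sum_{d\ge0}\binom{n+1-d}{d}=F_{n+2}.$$

**Lemma 3.3.** *If the derivatives $B^{(k)}(0)$, $k\ge0$, span $\mathbb R^n$, then*
$$\dim\mathcal H_d(B)\le\dim\mathcal H_d(\beta)=\binom{n+1-d}{d}.$$

**Proof:** The cases $d=0,1$ are clear, so let $d\ge2$. Following [9], associate with $H$ the polynomial
$$h(t_1,\dots,t_d)=\partial_{\beta(t_1)}\cdots\partial_{\beta(t_d)}H .$$
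This identifies the forms of degree $d$ with the symmetric polynomials of degree at most $n-1$ in each variable. We have $H\in\mathcal H_d(\beta)$ exactly when $h$ vanishes on $t_1=t_2$. By symmetry, this means that $h$ is the product of $\prod_{i<j}(t_i-t_j)^2$ and a symmetric polynomial of degree at most $n+1-2d$ in each variable. The latter polynomials form a space of dimension $\binom{n+1-d}{d}$.

Now consider $B$. In a suitable basis its components vanish at $0$ to distinct finite orders. The leading coefficient of their Wronskian is then a nonzero multiple of a Vandermonde determinant, so the Wronskian is nonzero at some point. Move the origin of $t$ to that point and change basis so that $B_j(t)=t^j+O(t^n)$ for $0\le j\le n-1$.

The curves $B^\varepsilon$ with components $\varepsilon^{-j}B_j(\varepsilon t)$, $|t|\le1$, are linear images of pieces of $B$. So $\dim\mathcal H_d(B^\varepsilon)\ge\dim\mathcal H_d(B)$. They converge to $\beta$ as $\varepsilon\to0$. Choose subspaces of $\mathcal H_d(B^\varepsilon)$ of dimension $\dim\mathcal H_d(B)$. By compactness of the Grassmannian they have a limit point, and it is a subspace of $\mathcal H_d(\beta)$. □

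**Theorem 3.4.** *Let $V$ be a geodesic space of rank $r$ that satisfies the LARC, and also the ad-condition at some point. Then*

*(i) $\dim V\le r+\lfloor (n-1)/(r-1)\rfloor$ if $r\ge3$;*

*(ii) $\dim V\le F_{n+2}$ if $r=2$.*

*The bound in (i) is at most $n+1$, with equality only for $r=n$. In particular, $\dim V\le F_{n+2}$ in every rank.*

**Proof:** Let $p$ and $Y_1=Y$ be as in the ad-condition, with $Y(p)\ne0$, and complete $Y_1$ to a local frame. Choose coordinates $(t,y)$ on a box in $\mathbb R\times\mathbb R^{n-1}$, centered at $p$, in which
$$Y_1=\partial_t,\qquad Y_j=\alpha_j\partial_t+\sum_lA_j^l(t,y)\partial_{y_l}\quad(j\ge2).$$
Put $a_j(t)=A_j(t,0)\in\mathbb R^{n-1}$. The ad-condition says that the derivatives $a_j^{(k)}(0)$, for $j\geq 2$ and $k\geq0$, span $\mathbb R^{n-1}$. In particular the vectors $a_j(t)$ span $\mathbb R^{n-1}$.

By (1), the coefficients of $X\in V$ have the form
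$$x^i=f^i(y)\quad(i\ge2),\qquad x^1=g(y)+\int_0^t\rho(s,y)\,ds,\qquad\text{where }\rho=Y_2f^2 .$$
Let $V^d$ consist of the fields with $f^i=O(|y|^d)$ for all $i\geq2$ and $g=O(|y|^{d-1})$. Then $V^0=V$, and $\bigcap_dV^d=0$ by Lemma 3.2. So it suffices to bound $\sum_d\dim V^d/V^{d+1}$.

For $X\in V^d$, let $P^i$ be the Taylor term of degree $d$ of $f^i$. Let $Q$ and $R_t$ be the terms of degree $d-1$ of $g$ and $\rho(t,\cdot)$, taken to be zero if $d=0$. The class of $X$ in $V^d/V^{d+1}$ is determined by $(P^2,\dots,P^r,Q)$.

Take the terms of degree $d-1$ in $Y_jx^i=\delta_{ij}\rho$, and those of degree $d-2$ in $Y_jx^1=0$. The summand $\alpha_j\partial_tx^1=\alpha_j\rho$ is $O(|y|^{d-1})$, so it does not contribute to the latter. For $i,j\ge2$ we obtain
$$\partial_{a_j(t)}P^i=\delta_{ij}R_t,\qquad \partial_{a_j(t)}\Big(Q+\int_0^tR_s\,ds\Big)=0. \tag{3}$$

*Case (i):* Given $j\ge2$, choose $i\ge2$ different from $j$. Then
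$$\partial_{a_j(s)}R_t=\partial_{a_i(t)}\partial_{a_j(s)}P^i=0$$
for all $s,t$, so $R_t$ is constant in $y$. If $d\ge2$, this forces $R_t=0$, and (3) gives $P^i=0$ and $Q=0$. The degree $d=0$ contributes at most $r-1$ dimensions.

For $d=1$ the constant $Q$ contributes at most one dimension, and the $P^i$ are linear forms with $P^i(a_j(t))=\delta_{ij}R_t$. Let $\mathcal R$ be the space of functions $R:t\mapsto R_t$ that occur. Each $R$ determines its forms $P^i=P^i[R]$. The linear map
$$\mathcal R^{\,r-1}\to(\mathbb R^{n-1})^*,\qquad (R^2,\dots,R^r)\mapsto\sum_iP^i[R^i],$$
is injective, since this form takes the value $R^j_t$ on $a_j(t)$. Hence $(r-1)\dim\mathcal R\le n-1$. Adding the contributions proves (i).

*Case (ii):* Write $P$ for $P^2$, and put $a=a_2(t)$ and $b=\int_0^ta_2(s)\,ds$. Then (3) becomes
$$\partial_aQ+\partial_a\partial_bP=0 .$$
Integration in $t$ gives
$$2\partial_bQ+\partial_b^2P=0 .$$
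Apply $\partial_b$ to the first identity and $\partial_a$ to the second. Subtracting, we get $\partial_a\partial_bQ=0$, and another integration gives $\partial_b^2Q=0$.

Introduce a new variable $y_0$, and put $H=P+y_0Q$ and $B(t)=(1,b(t))$. Then
$$\partial_{B(t)}^2H=2\partial_bQ+\partial_b^2P+y_0\,\partial_b^2Q=0 .$$
Thus $V^d/V^{d+1}$ embeds in $\mathcal H_d(B)$. The derivatives of $B$ at $0$ span $\mathbb R^n$, so Lemma 3.3 gives $\dim V\le F_{n+2}$.

The last assertions follow from $F_{n+2}\ge n+1$ and
$$r+\frac{n-1}{r-1}=n+1-\frac{(n-r)(r-2)}{r-1}. \qquad\square$$

### 3.3 The rank condition alone

**Theorem 3.5.** *Let $V$ be a geodesic space satisfying the LARC, and let $m=\lfloor n/2\rfloor$. A field of $V$ whose $m$-jet vanishes at some point is zero. Consequently*
$$\dim V\le r\binom{n+m}{n}\le n\Big(\frac{3\sqrt3}{2}\Big)^n .$$

**Proof:** Fix $X\in V$. We claim that if $k\ge1$ and $Z_{k+1}$ contains a nonempty submanifold $S$ of dimension $s$, then $Z_k$ contains one of dimension at least $\min(s+2,n)$.

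We may assume $s<n$. By the LARC there is $p\in S$ with $V(p)\not\subset T_pS$. Choose a local frame none of whose members is tangent to $S$ at $p$. By Lemma 3.2, the map
$$\Phi(q,c)=\exp(Y_c)q$$
sends a neighborhood of $(p,0)$ in $S\times\mathbb R^r$ into $Z_k$. Its rank near $(p,0)$ is at least $s+1$.

If the claim fails, this rank is constantly $s+1<n$. The image of a small neighborhood is then a submanifold $S'$ of dimension $s+1$. For each $i$, the short trajectories of $Y_i$ issuing from $S$ lie in $S'$, and by the inverse function theorem they fill a neighborhood of $p$ in $S'$. Hence all the $Y_i$ are tangent to $S'$ near $p$. This contradicts the LARC and proves the claim.

Now suppose that $Z_{m+1}$ contains a point. Applying the claim $m$ times, we find a piece of hypersurface on which $X$ vanishes. At some point of it there is a local frame whose members are all transverse to it. Each $x^i$ vanishes on the hypersurface and is a first integral of $Y_j$ for $j\ne i$. So $X$ vanishes on an open set, and $X=0$ by Lemma 3.2.

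The first inequality counts the $m$-jets of $x^1,\dots,x^r$. The second follows from $\binom{n+m}{n}(2/3)^n(1/3)^m\le1$. □

## 4 Extremal systems

All our examples rest on the converse of Lemma 3.1. Suppose that every constant combination of $Y_1,\dots,Y_r$ is geodesic. If $X=\sum x^iY_i$ satisfies (1), then
$$(\nabla_XX)(p)=\rho(p)X(p)+(\nabla_{Y_c}Y_c)(p),\qquad c=(x^1(p),\dots,x^r(p)).$$
Since $Y_c(p)=X(p)$, the field $X$ is geodesic. Hence *the solutions of (1) form a geodesic space.*

### 4.1 Euclidean space

**Theorem 4.1.** *For all $2\le r\le n$, Euclidean space $\mathbb R^n$ carries a geodesic space of polynomial vector fields which has rank $r$, satisfies the ad-condition at every point, and attains the bound of Theorem 3.4. For $r=2$ it contains a nonzero field vanishing to order $\lfloor n/2\rfloor$ at a point, so the jet order in Theorem 3.5 is optimal.*

**Proof:** Write $n-1=n_2+\dots+n_r$ with all $n_i\ge k=\lfloor(n-1)/(r-1)\rfloor$. Take coordinates $t$ and $y^i_j$, for $2\le i\le r$ and $1\le j\le n_i$, and put
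$$Y_1=\partial_t,\qquad Y_i=\sum_{j=1}^{n_i}jt^{j-1}\partial_{y^i_j}\quad(i\geq 2).$$
The ad-condition holds everywhere with $Y=Y_1$.

Make the polynomial change of coordinates
$$z^i_1=y^i_1,\qquad z^i_j=y^i_j-ty^i_{j-1}\quad(j\ge2),$$
whose inverse is also polynomial. Along a trajectory of $Y_c$ we have $\dot t=c^1$ and $\dot z^i_1=c^i$. For $j\ge2$,
$$\dot z^i_j=c^it^{j-1}-c^1y^i_{j-1},\qquad\text{and hence}\qquad \ddot z^i_j=0 .$$
So every $Y_c$ is geodesic for the Euclidean metric of the coordinates $(t,z)$. It remains to exhibit solutions of (1).

If $r\ge3$, take $Y_1,\dots,Y_r$ and the $k$ fields
$$t^jY_1+\sum_{i\ge2}y^i_jY_i,\qquad 1\le j\le k,$$
for which $\rho=jt^{j-1}$. These $r+k$ fields are linearly independent.

If $r=2$, drop the upper index of $y$. For $H(y_0,\dots,y_{n-1})\in\bigoplus_d\mathcal H_d(\beta)$ put
$$x^1=(\partial_{\beta(t)}H)\big|_{y_0=0},\qquad x^2=H\big|_{y_0=0}.$$
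Since $Y_2=\partial_{\beta'(t)}$, we get $Y_1x^2=0$ and $Y_1x^1=Y_2x^2$. Moreover,
$$Y_2x^1=\tfrac12\frac{d}{dt}\big(\partial^2_{\beta(t)}H\big)\Big|_{y_0=0}=0 .$$
The polynomial $H$ is affine in $y_0$, because $\partial_{\beta(0)}=\partial_{y_0}$. Thus $H=x^2+y_0\,x^1|_{t=0}$ is recovered from the field. By Lemma 3.3 we obtain a geodesic space of dimension $F_{n+2}$. It contains $Y_1$ and $Y_2$, which come from $H=y_0$ and $H=1$.

Finally, let $m=\lfloor n/2\rfloor$ and $H=\det(y_{i+j-1})_{1\le i,j\le m}$. Moving in the direction $\beta(t)$ changes this matrix by a matrix of rank at most one, so $H\in\mathcal H_m(\beta)$. Since $H$ does not involve $y_0$, the function $x^1$ is divisible by $t$. Both $x^1$ and $x^2$ therefore vanish to order at least $m$ at the origin. □

### 4.2 Spheres

**Example 4.2.** On the round $S^3\subset\mathbb H$, let $Y_1(x)={\bf j}x$ and $Y_2(x)={\bf k}x$. Their constant combinations move along great circles at constant speed, and $[Y_1,Y_2]$ is a nonzero multiple of ${\bf i}x$. For a Killing field $K(x)=zx+xw$, with $z,w\in{\rm Im}\,\mathbb H$, put
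$$X_K=\langle K,Y_2\rangle Y_1-\langle K,Y_1\rangle Y_2 .$$
The Killing equation gives $Y_c\langle K,Y_c\rangle=0$ for all $c$, and this is exactly (1) for $X_K$.

We have $X_K=0$ only if $z+xw\bar x\in\mathbb R{\bf i}$ for all $x$, that is, only if $w=0$ and $z\in\mathbb R{\bf i}$. So the fields $X_K$ form a geodesic space of dimension $5=F_5$. It contains $Y_1$ and $Y_2$, and it satisfies the ad-condition everywhere.

**Proposition 4.3.** *On the round sphere $S^n$, the largest dimension of a geodesic space of real analytic fields that satisfies the ad-condition at some point is $F_{n+2}$.*

**Proof:** The LARC holds on a connected neighborhood of that point, and restriction to this neighborhood is injective by analyticity. So Theorem 3.4 gives the upper bound.

Conversely, take the rank two space of Theorem 4.1 in its Euclidean coordinates, and let $N$ bound the degrees of its fields. To each field $X$ associate the tangential part, on $S^n\subset\mathbb R\times\mathbb R^n$, of the polynomial field $(0,\,x_0^NX(x'/x_0))$. On the hemisphere $x_0>0$, the central projection $(x_0,x')\mapsto x'/x_0$ takes this field to $x_0^{N-1}X$, and it takes great circles to lines. The new fields are thus geodesic and satisfy the ad-condition on the hemisphere. By analyticity they are geodesic on all of $S^n$. □

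### 4.3 Low dimensions

We use the following theorem of Cartan [5]. On the simply connected free nilpotent Lie group with two generators and step three, the vector fields preserving the generating left invariant distribution form the split Lie algebra $\mathfrak g_2$, of dimension $14$.

**Example 4.4.** On $\mathbb R^5$ let
$$Y_1=\partial_1-z_2\partial_3-(z_1z_2+z_3)\partial_4-z_2^2\partial_5,\qquad Y_2=\partial_2+z_1\partial_3+z_1^2\partial_4+(z_1z_2-z_3)\partial_5 .$$
Along a trajectory of $Y_c$ the functions $z_1,z_2$ are affine in time, and
$$\dot z_3=z_1\dot z_2-z_2\dot z_1,\qquad \dot z_4=z_1\dot z_3-z_3\dot z_1,\qquad \dot z_5=z_2\dot z_3-z_3\dot z_2 .$$
Hence $z_3,z_4,z_5$ are affine too, and $Y_c$ is geodesic. We compute
$$Y_3=[Y_1,Y_2]=2\partial_3+4z_1\partial_4+4z_2\partial_5,\qquad Y_4=[Y_1,Y_3]=6\partial_4,\qquad Y_5=[Y_2,Y_3]=6\partial_5,$$
and the other brackets vanish. So we are on the group of Cartan's theorem.

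A field $\sum_{l=1}^5s^lY_l$ preserves the span of $Y_1,Y_2$ if and only if
$$Y_1s^5=Y_2s^4=0,\qquad Y_1s^4=Y_2s^5=-s^3,\qquad s^1=Y_2s^3,\qquad s^2=-Y_1s^3 .$$
Thus $(x^1,x^2)=(s^4,s^5)$ identifies $\mathfrak g_2$ with the solutions of (1). We obtain a geodesic space of dimension $14$ on Euclidean $\mathbb R^5$ that satisfies the LARC.

**Theorem 4.5.** *For $n=2,3,4,5$, the largest dimension of a geodesic space satisfying the LARC, over all connected $n$-manifolds and all affine connections, is respectively $3,5,8,14$.*

**Proof:** These values are attained by Theorem 4.1 and Example 4.4. For the upper bound, take a point $p$ near which the growth vector of the distribution spanned by $V$ is constant. Let $\mathfrak n=\mathfrak n_1\oplus\mathfrak n_2\oplus\cdots$ be the associated graded nilpotent Lie algebra, with $\mathfrak n_1=V(p)$.

The ad-condition holds at $p$ if, for some $Y\in\mathfrak n_1$, all the maps ${\rm ad}_Y:\mathfrak n_k\to\mathfrak n_{k+1}$ are onto. For each $k$ this is a Zariski open condition on $Y$, and some $Y$ satisfies it if $\dim\mathfrak n_{k+1}\le1$. For $n\le5$, only the layer dimensions $(3,2)$ and $(2,1,2)$ remain.

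In the case $(3,2)$, the kernel of the bracket $\Lambda^2\mathfrak n_1\to\mathfrak n_2$ is spanned by some $Z\wedge Z'$. Any $Y$ outside the span of $Z,Z'$ works. So Theorem 3.4 applies in every case but $(2,1,2)$.

In that case, take a local frame and privileged coordinates at $p$ (see Bellaïche [3]). Then $Y_j=\hat Y_j+E_j$, where $\hat Y_j$ is weighted homogeneous of degree $-1$ and $E_j$ does not lower weighted orders. The pair $\hat Y_1,\hat Y_2$ is equivalent to the pair of Example 4.4.

Filter $V$ by the weighted order of $(x^1,x^2)$ at $p$. By Lemma 3.2 this filtration has zero intersection. The lowest weighted part of $(x^1,x^2)$ solves (1) for $\hat Y_1,\hat Y_2$. Hence the graded space of $V$ embeds in a space of dimension $14$. □

## 5 Invariant control sets

We now show that attractors occur only in the situation of [16]. If $V$ has an inner product, we write $S^n$ for its unit sphere when $\dim V=n+1$.

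**Theorem 5.1.** *Let $V$ be a geodesic space satisfying the LARC. Some field of $V$ has an attractor if and only if $r=n$ and $\dim V=n+1$. In this case, for any inner product on $V$, there are a local diffeomorphism $\delta:M\to S^n$ and a positive function $\lambda$ such that*
$$d\delta_p(Z(p))=\lambda(p)\big(Z-\langle Z,\delta(p)\rangle\,\delta(p)\big)\qquad\text{for all }Z\in V,\ p\in M. \tag{4}$$
*The map $\delta$ sends geodesics into great circles, and it is a diffeomorphism if $M$ is compact. If $\nabla$ is the Levi-Civita connection of a Riemannian metric, this metric has constant curvature.*

**Proof:** Let $a$ be an attractor of $X\in V$, and take a local frame near $a$. By (1), $Xx^i=\rho x^i$. So along the tail of a nonconstant trajectory converging to $a$, the vector $(x^1,\dots,x^r)$ stays on one ray $\mathbb R_{>0}\,c$. This tail is therefore a reparametrized piece of a trajectory of $Y_c$.

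Since $Y_c(a)\ne0$, a flow box for $Y_c$ shows that the tail eventually lies in the $r$-dimensional submanifold
$$\Sigma=\{\exp(Y_{c'})a\mid |c'|<\varepsilon\}.$$
The basin of $a$ is thus covered by countably many preimages of $\Sigma$ under the flow of $X$. It has nonempty interior, so $r=n$. As $X\ne0$ and $X(a)=0$, we have $\dim V\geq n+1$. The ad-condition is automatic when $r=n$, and Theorem 3.4 gives $\dim V=n+1$.

Now suppose that $r=n$ and $\dim V=n+1$. The kernel of the evaluation ${\rm ev}_p:V\to T_pM$ is a line. By (1), the linearization at $p$ of a field $W$ in this line is a scalar. If the scalar is zero, then $p\in Z_2$ for $W$. Lemma 3.2 then shows that $W$ vanishes near $p$, and hence that $W=0$.

So there is a unique $\sigma(p)\in\ker{\rm ev}_p$ with linearization $-{\rm Id}$ at $p$, and it depends smoothly on $p$. In particular, $p$ is an attractor of $\sigma(p)$, which proves the converse implication.

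Differentiating ${\rm ev}_p(\sigma(p))=0$ along $v\in T_pM$ gives ${\rm ev}_p(d\sigma_p(v))=v$. Therefore
$$d\sigma_p(Z(p))-Z\in\mathbb R\,\sigma(p)\qquad\text{for all } Z\in V .$$
This is (4) with $\delta=\sigma/|\sigma|$ and $\lambda=1/|\sigma|$. It follows that $d\delta_p$ is onto, so $\delta$ is a local diffeomorphism.

Every nonconstant geodesic is locally a reparametrized trajectory of some $Z\in V$, and by (4) it is sent into a great circle. If $M$ is compact, $\delta$ is a covering of the simply connected $S^n$, hence a diffeomorphism. The last assertion is Beltrami's theorem, which states that a Riemannian metric whose geodesics are locally those of the round sphere has constant curvature (see [4], [13]). □

For $n=3$, the right side of (4) is a positive multiple of $X_q$ once $V$ is identified with $\mathbb H$. Consequently, the convex hull description found in the examples of [16] holds for the whole class.

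**Corollary 5.2.** *Let $M$ be compact, and let $V$ be a geodesic space satisfying the LARC in which some field has an attractor. Let $\Gamma\subset V$ be a compact set which is not contained in a ray and whose convex hull does not contain $0$. Then $\Gamma$ has exactly one invariant control set, namely the preimage under $\delta$ of the spherical convex hull of $\{q/|q|: q\in\Gamma\}$. If $\Gamma$ is convex, this is the set of attractors of its fields.*

**Proof:** Positive orbits are unaffected by the factor $\lambda$. So we may take $M=S^n$, with $q\in V$ acting by $q-\langle q,x\rangle x$. Write $[v]=v/|v|$. If $x\ne-[q]$, the forward trajectory of $q$ from $x$ is $\{[x+sq]\mid s\ge0\}$, and it converges to $[q]$.

Let $K$ be the convex cone generated by $\Gamma$, and let $C=K\cap S^n$. Some linear form is positive on the compact set $\Gamma$. Hence $K$ is closed, and there is $\kappa>0$ with $|c+k|\ge\kappa$ for all $c\in C$ and $k\in K$. For $x$ at distance less than $\kappa$ from $C$ we therefore have
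$$\mathcal O^+(x)=\{[x+k]\mid k\in K\}.$$
For $x\in C$ this is a dense subset of $C$, so $C$ has properties (i) and (ii) of Section 2. The formula also shows that $\mathcal O^+(x)$ lies in an arbitrarily small neighborhood of $C$ when $x$ is close enough to $C$.

Let $C'$ be any nonempty set with properties (i) and (ii), and take $x\in C'$. Since $\Gamma$ is not contained in a ray, some $q\in\Gamma$ has $x\ne-[q]$. Then $[q]\in{\rm cl}\,\mathcal O^+(x)={\rm cl}\,C'$. Applying (ii) to points of $C'$ converging to $[q]$, we get $C'\subset C$. Hence $C$ is the only invariant control set.

If $\Gamma$ is convex, then $C=\{[q]\mid q\in\Gamma\}$, which is the set of attractors. □
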